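# Estimating Approximate Incentive Compatibility without Dispersion: Minimax Rates for Monotone Mechanisms with Lipschitz Truthful Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Sandholm, and Vitercik estimate how much an agent can gain by lying to a mechanism, given $N$ samples of $n$ independent types. They maximize the average gain over a grid, and their error bound requires dispersed discontinuities and small pseudo-dimension. We remove both requirements for any fixed quasi-linear mechanism whose allocation rule is weakly monotone and whose truthful utility is $L$-Lipschitz. Utilities and allocations are bounded, and the type space is a convex subset of $[0,1]^M$. For every type distribution, the same estimate on a fine enough grid has error $O\big(\sqrt{(M\log(L+2)+\log(n/\delta))/N}\big)$ with probability $1-\delta$, although uniform convergence can fail.

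The error is smaller for mechanisms that are nearly incentive compatible ex post. If the expected positive part of every gain is at most $r\le1$, the minimax error is $\Theta\big(\min\{r,\sqrt{rM\log(L/r)/N}\}\big)$, for $M\ge2$, $L\ge3$, two agents, and constant confidence. For a fixed mechanism with arbitrary bounded utilities that satisfy dispersion, we replace the pseudo-dimension by the logarithm of the grid size. Applications include uniform-price and core-selecting auctions.

## 1 Introduction

A mechanism is incentive compatible when no agent benefits from misreporting her type. Many important mechanisms lack this property, including first-price auctions for advertising, multi-unit auctions for government debt, and core-selecting auctions for spectrum. For such a mechanism one would like to know the largest expected gain $\gamma$ available to an agent who lies while the others tell the truth. This number depends on the type distribution, which is usually known only through samples.

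Balcan, Sandholm, and Vitercik [2019] proposed an estimate $\hat\gamma$: the largest average gain over $N$ samples, with true and reported types restricted to a grid of width $w$. Their main theorem assumes that the sampled utility functions are piecewise $L$-Lipschitz and *$(w,k)$-dispersed*, meaning that at most $k$ of them jump within any ball of radius $w$. It concludes that

$$|\hat\gamma-\gamma|=\tilde O\left(Lw+\frac kN+\sqrt{\frac dN}\right),\tag{1}$$

where $d$ is the pseudo-dimension of the utility functions. In their applications, dispersion comes from a bound on the type densities, and $d$ is bounded separately for each auction format.

### 1.1 Our contributions

We keep the estimate and change the analysis. Throughout, types are independent across agents, utilities lie in $[-1,1]$, and the type space is a convex subset of $[0,1]^M$.

**A guarantee for every distribution.** Our main result concerns quasi-linear mechanisms that are *$L$-regular* (Definition 2.1). It suffices that the allocation rule be weakly monotone and that the utility of a truthful agent be $L$-Lipschitz in her type. Allocations and payments may have infinitely many discontinuities, and the distribution may have atoms.

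Let $R\le2$ be the largest expected positive part of the gain from a misreport. Theorem 3.1 shows that for any $\sigma\in(0,2]$ with $\sigma\ge R$, with probability $1-\delta$,

$$|\hat\gamma-\gamma|=O\left(\sqrt{(L+1)w}+\sqrt{\frac{\sigma H}{N}}+\frac HN\right),\qquad H=4M\ln\frac{13(L+1)}\sigma+\ln\frac n\delta .$$

Neither $k$ nor $d$ appears. Refining the grid has no statistical cost, so the first term can be made negligible. Taking $\sigma=2$ then gives error $O\big(\sqrt{(M\log(L+2)+\log(n/\delta))/N}\big)$. When $R=O(M/N)$, the error is $\tilde O(M/N)$.

**Matching lower bounds.** Consider $M\ge2$, $L\ge3$, two agents, and constant confidence. We determine the minimax error over regular mechanisms with $R\le r\le 1$, up to universal constants, jointly in $M$, $L$, $r$, and $N$ (Theorem 4.1). Neither half of the regularity assumption can be dropped (Proposition 4.3). We also exhibit a regular mechanism for which $k=N$ and $d=\infty$, so that (1) is vacuous (Example 4.4).

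**Mechanisms that are not regular.** Under the dispersion hypothesis of (1), we replace $d$ by the logarithm of the grid size and again obtain faster rates for small $R$ (Theorem 3.5). For single-parameter mechanisms with nondecreasing allocations and payments, exact maximization needs no dispersion (Theorem 3.6).

**Applications.** The table gives worst-case errors for normalized utilities and a fine enough grid, with exact maximization for the generalized second-price auction. The earlier bounds are quoted from Balcan et al. [2019] and assume densities bounded by $\kappa$. Ours need no density. Here $\Lambda=\ln(n/\delta)$ and $\nu=\min\{n,\ell\}$.

| Auction | Earlier bound | This paper |
|---|---|---|
| First-price; spiteful second-price | $\tilde O((n+\kappa^{-1})/\sqrt N)$ | $O(\sqrt{\Lambda/N})$ |
| Generalized second-price | $\tilde O((n^{3/2}+\kappa^{-1})/\sqrt N)$ | $O(\sqrt{\Lambda/N})$ |
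| Discriminatory; uniform-price ($m$ units) | $\tilde O((nm^2+\kappa^{-1})/\sqrt N)$ | $O(\sqrt{(m+\Lambda)/N})$ |
| Quadratic core-selecting ($\ell$ items) | not treated | $O(\sqrt{(2^\ell\nu\ln(\nu+1)+\Lambda)/N})$ |

Three qualifications apply.

- Our mechanism is fixed before the samples are drawn. Balcan et al. also give bounds that hold uniformly over a class of mechanisms, such as all weightings of a generalized second-price auction.
- Theorem 3.1 uses grid width of order $\epsilon^2$, rather than $\epsilon$, to reach error $\epsilon$.
- Optimality refers to the class of regular mechanisms. An individual format may admit a better bound.

**Key challenges.** Without dispersion, rounding a report to the nearest grid point can destroy its gain. We first move the report slightly toward the true type and round afterwards. Monotonicity ensures that this costs little, whatever the other agents report.

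A union bound over the grid would now lose a logarithmic factor. Standard chaining cannot recover it, because average gains need not converge uniformly. We chain upper bounds instead. The increments between successive upper bounds all have the same sign, so their variances are controlled by their means. A large mean forces the finest upper bound to have expectation well below $\gamma$, and this deficit pays for the fluctuation.

### 1.2 Additional related research

**Verifying incentives.** Dispersion is due to Balcan, Dick, and Vitercik [2018]. Pieroth and Sandholm [2024] extend (1) to strategic bidding and interdependent priors, again using dispersion and pseudo-dimension. Fu and Lin [2020] learn utilities in single-item auctions uniformly over monotone strategies. Bosshard et al. [2020] verify equilibria of combinatorial auctions numerically. Dütting et al. [2019] bound the expected ex-post regret of neural auctions. Milionis and Pires [2026] test with queries whether a single-parameter allocation rule is close to an incentive-compatible one.

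**Perturbing before rounding.** Lemma 3.3 adapts the price-discounting argument usually attributed to Nisan (see Balcan et al. [2008]). Dughmi, Han, and Nisan [2014] use one-sided covers for revenue maximization. The closest analogue is in contract design, where the principal's utility has the same form as the gain in a pay-as-bid auction. Zhu et al. [2023] discretize contracts by a directional argument of this kind. Dütting et al. [2025] derive sample bounds for bounded contracts that are tight up to logarithmic factors. Høgsgaard [2026] removes those factors for one-dimensional linear contracts, where uniform convergence holds.

**Empirical processes.** Lemma 3.4 draws on chaining with brackets [Ossiander, 1987], one-sided bracketing [Wong and Shen, 1995], and the control of variance by suboptimality [Massart and Nédélec, 2006]. The cover in Theorem 3.6 is the classical one for monotone processes [van der Vaart and Wellner, 1996]. The first two rows of the table can also be derived from that theory.

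## 2 Preliminaries and notation

There are $n\ge2$ agents with independent types in a nonempty convex set $T\subseteq[0,1]^M$. We write $\|\cdot\|$ for the $\ell_\infty$-norm and $a_+=\max\{a,0\}$.

Fix an agent $i$, whose index we usually suppress, and let $\omega\sim\mathcal D_{-i}$ be the other agents' types. Her utility with type $t$ and report $b$ is $u(t,b,\omega)\in[-1,1]$, which is measurable in $\omega$. Her *gain* is

$$g_{t,b}(\omega)=u(t,b,\omega)-u(t,t,\omega)\in[-2,2].$$

We write $Pf$ for the expectation of $f(\omega)$ and $\hat Pf$ for its average over $N$ independent samples. The sample sets of different agents may be dependent. A statement holds with probability $1-\delta$ if it holds on an event of at least that probability.

A *$w$-grid* is a set $\mathcal G\subseteq T$ containing a point within distance $w$ of each point of $T$. Thus $T$ itself is a $0$-grid. For $w\in(0,1]$, there is a $w$-grid with at most $(2/w)^M$ points. Define

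$$\gamma=\max_i\sup_{t,b\in T}Pg_{t,b},\qquad \hat\gamma=\max_i\sup_{t,b\in\mathcal G}\hat Pg_{t,b},\qquad R=\max_i\sup_{t,b\in T}P(g_{t,b})_+ .$$

The number $\gamma$ is the ex-interim incentive compatibility approximation factor, and $0\le\gamma\le R\le2$. The number $R$ is at most the largest expected ex-post regret of any type. In the single-item first-price auction, $R=\gamma$.

A mechanism is *quasi-linear* if $u(t,b,\omega)=t\cdot x(b,\omega)-p(b,\omega)$, where we normalize the allocation so that $\|x(b,\omega)\|_1\le1$. Its *truthful utility* is $\pi(b,\omega)=u(b,b,\omega)$. Suppressing $\omega$,

$$g_{t,b}=(t-b)\cdot x(b)+\pi(b)-\pi(t).\tag{2}$$

**Definition 2.1.** A quasi-linear mechanism is *$L$-regular* if, for every agent, every $\omega$, and all $b,b'\in T$:

1. $(b'-b)\cdot(x(b',\omega)-x(b,\omega))\ge-L\|b'-b\|^2$, and
2. $|\pi(b',\omega)-\pi(b,\omega)|\le L\|b'-b\|$.

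Condition 1 with zero on the right is *weak monotonicity*. It holds whenever $x(b,\omega)$ maximizes $b\cdot x-c(x,\omega)$ over a set that does not depend on $b$, as one sees by adding the two optimality inequalities. This includes welfare maximization with any tie-breaking rule. Condition 1 also holds for any allocation rule that is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$.

We use one concentration bound.

**Theorem 2.2** (Bernstein's inequality; see Boucheron et al. [2013, Section 2.8]). *If $\xi$ takes values in an interval of length $4$ and $y>0$, then with probability $1-e^{-y}$,*

$$\hat P\xi-P\xi\le\sqrt{\frac{2\operatorname{Var}(\xi)\,y}N}+\frac{4y}{3N}.$$

For any $f$ with values in $[-2,2]$, we have

$$\operatorname{Var}(f)\le2P|f|=4Pf_+-2Pf.\tag{3}$$

Finally, let $\epsilon_N(\sigma,H)=\sqrt{\sigma H/N}+H/N$.

## 3 Estimating approximate ex-interim incentive compatibility

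This section proves our main guarantee, treats mechanisms that are not regular, and then turns to specific auctions.

**Theorem 3.1.** *Fix an $L$-regular mechanism, any product distribution over types, and any $w$-grid with $w\ge0$. Let $\delta\in(0,1)$, let $\sigma\in(0,2]$ satisfy $\sigma\ge R$, and set $H=4M\ln(13(L+1)/\sigma)+\ln(n/\delta)$. With probability $1-\delta$,*

$$|\hat\gamma-\gamma|\le9\sqrt{(L+1)w}+200\,\epsilon_N(\sigma,H).$$

The estimate does not depend on $\sigma$, so it adapts to $R$ without knowing it.

### 3.1 Incentive compatibility guarantees via one-sided covers

**Definition 3.2.** An *upper $r$-cover* of a function class $\mathcal F$ is a finite set of pairs $(f',e)$, with $f'\in\mathcal F$, $e\ge0$ measurable, and $Pe\le r$, such that every $f\in\mathcal F$ satisfies $f\le f'+e$ pointwise for some pair.

#### 3.1.1 Covering from above via a grid

For a regular mechanism, a finite grid yields an upper cover in which $e$ is constant.

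**Lemma 3.3.** *Let the mechanism be $L$-regular and let $\mathcal G$ be a $w$-grid. For all $t,b\in T$, there are $t',b'\in\mathcal G$ such that, for every $\omega$,*

$$g_{t,b}(\omega)\le g_{t',b'}(\omega)+9\sqrt{(L+1)w}.$$

*Proof.* Let $s=\sqrt{(L+1)w}$. The claim is trivial if $s=0$ or $s>1$. Otherwise put $\eta=s/(L+1)$, so that $w=\eta s\le\eta\le1$.

By convexity, $c=b+\eta(t-b)$ lies in $T$. Choose $b',t'\in\mathcal G$ within distance $w$ of $c$ and $t$, respectively. These choices do not depend on $\omega$, and they satisfy $\|b'-b\|\le2\eta$ and $\|t'-t\|\le\eta$.

Fix $\omega$, and write $x=x(b,\omega)$ and $x'=x(b',\omega)$. By Condition 1,

$$\eta(t-b)\cdot(x'-x)=(b'-b)\cdot(x'-x)-(b'-c)\cdot(x'-x)\ge-4L\eta^2-2w.$$

Dividing by $\eta$ gives $(t-b)\cdot x\le(t-b)\cdot x'+6s$. Equation (2), Condition 2, and $\|x'\|_1\le1$ now give

$$g_{t,b}\le g_{t',b'}+6s+(L+1)\big(\|b-b'\|+\|t-t'\|\big)\le g_{t',b'}+9s.\qquad\blacksquare$$

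#### 3.1.2 Chaining the covers

The next lemma shows that upper covers suffice to estimate a supremum of expectations.

**Lemma 3.4.** *Let $\mathcal F'\subseteq\mathcal F$ be classes of measurable functions into $[-2,2]$, both containing the zero function. Let $A\ge8$ and $D\ge1$. Suppose that for every $r\in(0,2]$, the class $\mathcal F$ has an upper $r$-cover of size at most $(A/r)^D$. Let $\sigma\in(0,2]$ satisfy $\sigma\ge\sup_{f\in\mathcal F}Pf_+$, let $\delta\in(0,1)$, and put $H=D\ln(A/\sigma)+\ln(1/\delta)$. With probability $1-\delta$,*

$$\sup_{f\in\mathcal F'}Pf-3\epsilon_N(\sigma,H)\ \le\ \sup_{f\in\mathcal F'}\hat Pf\ \le\ \sup_{f\in\mathcal F}Pf+200\,\epsilon_N(\sigma,H).$$

*Proof.* Since $A/\sigma\ge4$, we have $H\ge D\ln4\ge 1$ and $e^{-H}\le\delta/4$.

For the left inequality, fix $f\in\mathcal F'$ with $Pf\ge0$ whose mean is within $1/N$ of the supremum over $\mathcal F'$. By (3), $\operatorname{Var}(f)\le4\sigma$. Theorem 2.2, applied to $-f$ with $y=H$, gives the inequality with failure probability at most $\delta/4$.

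For the right inequality, write $\Gamma=\sup_{f\in\mathcal F}Pf\ge0$.

*Scales.* Let $H_j=2^jH$ and $r_j=Ae^{-H_j/D}$. Then $r_0\le\sigma$ and $r_{j+1}=r_j^2/A\le r_j/4$, so $r_j\le4^{-j}\sigma$. Let $J$ be the least index with $r_J\le D/N$. If $J\ge1$, then $H_{J-1}<D\ln(AN/D)$. Using $\ln z\le\sqrt z$ and $D\le H$, we obtain

$$H_J\le2D\ln\frac A\sigma+2D\ln\frac{\sigma N}D\le2H+2\sqrt{\sigma NH}.\tag{4}$$

The final bound also holds when $J=0$.

*Chains.* For each $j\le J$, take an upper $r_j$-cover of size at most $(A/r_j)^D=e^{H_j}$. Let $\Phi_j$ consist of the functions $\min\{f'+e,2\}$ formed from its pairs. Each $\varphi\in\Phi_j$ takes values in $[-2,2]$ and satisfies

$$P\varphi\le\Gamma+r_j,\qquad P\varphi_+\le\sigma+r_j .$$

Given $f\in\mathcal F$, choose $\varphi_j\in\Phi_j$ with $f\le\varphi_j$, and set

$$\psi_j=\min\{\varphi_0,\dots,\varphi_j\},\qquad\xi_0=\psi_0,\qquad\xi_j=\psi_j-\psi_{j-1}\quad(j\ge1).$$

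Then $f\le\psi_J=\sum_{j=0}^J\xi_j$, and $\xi_j$ takes values in $[-4,0]$ for $j\ge1$.

As $f$ varies, there are at most $e^{H_0+\dots+H_j}\le e^{2H_j}$ possibilities for $\xi_j$. Apply Theorem 2.2 to each of them with $y=3H_j$. The total failure probability is at most $\sum_je^{-H_j}\le e^{-H}\sum_j4^{-j}\le\delta/3$. Assume from now on that all these bounds hold.

*Variances.* Fix $f$ and define the deficit of its chain by $a=\Gamma+r_J-P\psi_J\ge0$. For $j\ge1$,

$$\operatorname{Var}(\xi_j)\le4(P\psi_{j-1}-P\psi_J)\le4(r_{j-1}+a).$$

Also $-P\xi_0\le-P\psi_J\le a$, so (3) gives $\operatorname{Var}(\xi_0)\le8\sigma+2a$. Hence $\operatorname{Var}(\xi_j)\le4(4^{1-j}\sigma+a)$ for every $j\ge0$.

*Summation.* Since $\sum_{j\ge0}2^{-j/2}<3.42$,

$$\begin{aligned}
\hat P\psi_J-P\psi_J&\le\sum_{j=0}^J\left(\sqrt{\frac{24(4^{1-j}\sigma+a)H_j}N}+\frac{4H_j}N\right)\\
&\le34\sqrt{\frac{\sigma H}N}+17\sqrt{\frac{aH_J}N}+\frac{8H_J}N\\
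&\le34\sqrt{\frac{\sigma H}N}+a+\frac{81H_J}N .
\end{aligned}$$

The last step is the inequality of arithmetic and geometric means. Because $P\psi_J=\Gamma+r_J-a$, the deficit cancels. Using $r_J\le H/N$ and (4),

$$\hat Pf\le\hat P\psi_J\le\Gamma+196\sqrt{\frac{\sigma H}N}+\frac{163H}N .$$

This holds for every $f\in\mathcal F$, and hence for every $f\in\mathcal F'$. ∎

*Proof of Theorem 3.1.* Fix an agent. Let $\mathcal F=\{g_{t,b}:t,b\in T\}$ and $\mathcal F'=\{g_{t,b}:t,b\in\mathcal G\}$. Both contain $g_{t,t}=0$.

For $r\in(0,2]$, apply Lemma 3.3 to an auxiliary grid of width $w'=r^2/(81(L+1))$ with at most $(2/w')^M$ points. This gives an upper $r$-cover of $\mathcal F$ of size at most

$$\left(\frac{162(L+1)}{r^2}\right)^{2M}\le\left(\frac{13(L+1)}r\right)^{4M}.$$

So Lemma 3.4 applies with $A=13(L+1)$, $D=4M$, and failure probability $\delta/n$. Lemma 3.3, applied to $\mathcal G$ itself, gives $\sup_{\mathcal F'}Pf\ge\sup_{\mathcal F}Pf-9\sqrt{(L+1)w}$. A union bound over the agents completes the proof. ∎

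### 3.2 Guarantees for mechanisms that are not regular

We first return to the setting of (1), where utilities need not be quasi-linear. Functions $f_1,\dots,f_N$ are *piecewise $L$-Lipschitz and $(w,k)$-dispersed* if each is $L$-Lipschitz on the cells of some partition, and every closed ball of radius $w$ is split by at most $k$ of these partitions. Samples $\omega^{(1)},\dots,\omega^{(N)}$ *induce $L$-Lipschitz $(w,k)$-dispersion* if this holds for the functions $u(t,\cdot,\omega^{(j)})$ for every $t$, and for the functions $u(\cdot,b,\omega^{(j)})$ for every $b$. The next theorem holds for any norm, provided the grid is defined with the same norm.

**Theorem 3.5.** *Fix a mechanism and a finite $w$-grid $\mathcal G$. Suppose that each agent's samples induce $L$-Lipschitz $(w,k)$-dispersion with probability at least $1/2$. Let $H=\ln(2n|\mathcal G|^2/\delta)$. With probability $1-\delta$,*

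$$|\hat\gamma-\gamma|\le4Lw+\frac{16k+64}N+3\epsilon_N(R,H).$$

*Proof.* Fix an agent, a type $t$, and reports $b,b'$ within distance $w$. Let $E$ be the set of $\omega$ with $|u(t,b,\omega)-u(t,b',\omega)|>Lw$. With probability at least $1/2$, at most $k$ samples lie in $E$. If $N\Pr(E)>2k+8$, Chebyshev's inequality would bound that probability by $4/(N\Pr(E))<1/2$. So $\Pr(E)\le(2k+8)/N$, and

$$|Pu(t,b,\cdot)-Pu(t,b',\cdot)|\le Lw+\frac{4k+16}N .$$

The same bound holds for a change in the first argument. Rounding $t$ and $b$ to the grid changes $Pg_{t,b}$ by at most four such terms. Hence $\Gamma=\max_{t,b\in\mathcal G}Pg_{t,b}\ge0$ is within $4Lw+(16k+64)/N$ of the supremum over $T$.

For the gain $f$ of a grid pair, put $a=\Gamma-Pf\ge0$. By (3), $\operatorname{Var}(f)\le4R+2a$. Theorem 2.2 gives, with probability $1-e^{-H}$,

$$\hat Pf\le\Gamma-a+\sqrt{\frac{8RH}N}+\sqrt{\frac{4aH}N}+\frac{4H}{3N}\le\Gamma+3\epsilon_N(R,H).$$

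For a maximizer $f$, Theorem 2.2 applied to $-f$ gives $\hat Pf\ge\Gamma-3\epsilon_N(R,H)$ with the same probability. Take a union bound over these $|\mathcal G|^2+1$ events and over the agents. ∎

In one dimension, monotone payments can replace Lipschitz truthful utility.

**Theorem 3.6.** *Let $T=\mathcal G=[0,1]$. Suppose the mechanism is quasi-linear and that $x(\cdot,\omega)$ and $p(\cdot,\omega)$ are nondecreasing with values in $[0,1]$, for every agent and every $\omega$. Let $\sigma\in(0,2]$ satisfy $\sigma\ge R$. With probability $1-\delta$,*

$$|\hat\gamma-\gamma|\le200\,\epsilon_N\big(\sigma,\ 2\ln(11/\sigma)+\ln(n/\delta)\big).$$

*Proof.* The function $s(b,\omega)=b+x(b,\omega)+p(b,\omega)\in[0,3]$ is nondecreasing in $b$. For $r\in(0,2]$, partition $[0,1]$ according to the value of $\lfloor3Ps(b,\cdot)/r\rfloor$. This gives at most $9/r+1\le11/r$ intervals, some possibly singletons.

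For each interval $I$, let $e_I(\omega)=\sup_{b\in I}s(b,\omega)-\inf_{b\in I}s(b,\omega)$. By monotone convergence, $Pe_I\le r/3$. If $t,t'\in I$ and $b,b'\in I'$, then

$$|u(t,b,\cdot)-u(t',b',\cdot)|\le e_I+e_{I'},\qquad|u(t,t,\cdot)-u(t',t',\cdot)|\le e_I.$$

Thus $g_{t,b}\le g_{t',b'}+2e_I+e_{I'}$. Choosing one representative per interval gives an upper $r$-cover of size at most $(11/r)^2$. Apply Lemma 3.4 to each agent with failure probability $\delta/n$. ∎

### 3.3 Guarantees for specific auctions

#### 3.3.1 First-price and discriminatory auctions

If the allocation maximizes reported welfare and winners pay their bids, then $\pi=0$ and the mechanism is $0$-regular. This covers single-item and combinatorial first-price auctions. It also covers the discriminatory auction for $m$ units. There $T=\{t:1\ge t_1\ge\dots\ge t_m\ge0\}$, and we divide utilities by $m$, so that $x$ has the form $\frac1m(1,\dots,1,0,\dots,0)$.

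#### 3.3.2 Uniform-price auction

The allocation and normalization are the same. Each unit costs $\theta$, the $(m+1)$-st highest of all marginal bids. Winning bids are at least $\theta$ and losing bids are at most $\theta$, so $\pi(b,\omega)=\frac1m\sum_j(b_j-\theta)_+$. An order statistic is $1$-Lipschitz in $\ell_\infty$. The mechanism is therefore $2$-regular, with $M=m$.

#### 3.3.3 Second-price auction with spiteful agents

The agent puts weight $\alpha\in[0,1]$ on her own surplus and weight $-(1-\alpha)$ on the others' surplus. Her allocation term is $x=\alpha\mathbf 1\{\text{she wins}\}$, which is monotone. Let $s_1\ge s_2$ be the two highest competing values, with $s_2=0$ if $n=2$. Then

$$\pi(b,\omega)=\alpha(b-s_1)_+-(1-\alpha)\big(s_1-\max\{b,s_2\}\big)_+ .$$

So the mechanism is $1$-regular, with $M=1$.

#### 3.3.4 Generalized second-price auction

Fix the bidder weights and a tie-breaking order, and suppose that higher slots have weakly higher click rates. Raising a bid weakly raises both the click rate and the price per click, so Theorem 3.6 applies. The exact estimate can be computed by enumeration. Indeed, $\hat Px$ and $\hat Pp$ are step functions with $O(nN)$ steps, and the average gain is affine in $t$ on each pair of steps.

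#### 3.3.5 Quadratic core-selecting auction

There are $\ell$ items. Each agent bids a number in $[0,1]$ on each nonempty bundle and receives at most one bundle, so $M=2^\ell-1$. The allocation maximizes reported welfare. Let $W(C)$ be the optimal reported welfare of coalition $C$, and let $\Delta_C=W([n])-W([n]\setminus C)$.

Agent $j$ pays her winning bid minus a discount $y_j$. The core is the polytope

$$\Big\{y\ge0:\ \sum_{j\in C}y_j\le\Delta_C\text{ for all }C\subseteq[n]\Big\}.$$

Among the core points that maximize $\sum_jy_j$, the rule of Day and Cramton [2012] selects the one closest in $\ell_2$ to the Vickrey discounts $v=(\Delta_{\{j\}})_j$.

**Theorem 3.7.** *The quadratic core-selecting auction is $4\nu^\nu$-regular, where $\nu=\min\{n,\ell\}$.*

*Proof.* The allocation is weakly monotone, and agent $i$'s truthful utility is $y_i$. Each $\Delta_C$ is $2$-Lipschitz in her bid.

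We first show that $y$ is continuous in the bids. The optimal set of a linear program is Hausdorff-continuous in the right-hand side, over those right-hand sides for which an optimum exists [Mangasarian and Shiau, 1987]. The nearest point of a compact convex set depends continuously on the set and on the reference point. Continuity follows.

Now fix a bid profile with winner set $Q$, so $|Q|\le\nu$. Both $y$ and $v$ vanish outside $Q$. Since $\Delta_C\ge\Delta_{C\cap Q}$, the core restricted to $\mathbb R^Q$ is defined by nonnegativity and the constraints with $C\subseteq Q$.

The smallest face containing $y_Q$ lies in the optimal face and has $y_Q$ in its relative interior. So $y_Q$ is the projection of $v_Q$ onto its affine hull $\{z:Bz=\Delta'\}$. Here $B$ has linearly independent $0/1$ rows, and each entry of $\Delta'$ is $0$ or some $\Delta_C$. Writing $B^+$ for the pseudoinverse,

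$$y_Q=(I-B^+B)v_Q+B^+\Delta'.\tag{5}$$

The singular values of $B$ are at most $\nu$, and their product is $\sqrt{\det(BB^\top)}\ge1$. Hence $\|B^+\|_2\le\nu^{\nu-1}$. For a fixed choice of $Q$ and of the constraints, each coordinate of (5) is therefore Lipschitz in agent $i$'s bid, with constant $2\sqrt\nu(1+\nu^{\nu-1})\le4\nu^\nu$.

Along any segment of bids, $y_i$ is thus a continuous selection from finitely many $4\nu^\nu$-Lipschitz functions. Near any given point, continuity permits only those functions that agree with $y_i$ at that point. So the Lipschitz inequality holds between each point and all points sufficiently near it, and hence along the whole segment. ∎

## 4 Lower bounds

In this section, an estimator is any possibly randomized function of the samples. It may depend arbitrarily on the mechanism.

### 4.1 The minimax rate

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. For all $M\ge2$, $L\ge3$, $r\in(0,1]$, and $N\ge1$, there is a two-agent, weakly monotone, $L$-regular mechanism on $[0,1]^M$ such that every estimator errs by at least*

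$$c\min\left\{r,\sqrt{\frac{rM\ln(L/r)}N}\right\}\tag{6}$$

*with probability at least $1/4$, under some distribution with $R\le r$.*

Conversely, apply Theorem 3.1 with $n=2$, $\delta=1/10$, $\sigma=r$, and a fine enough grid. Then $H=\Theta(M\ln(L/r))$. The estimate $\min\{\hat\gamma,r\}$ always has error at most $r$. When $H/N\le r$, its error is $O(\sqrt{rH/N})$ with probability $9/10$. So (6) is the minimax rate.

The proof uses a standard mixture argument (see Tsybakov [2009, Chapter 2]).

**Lemma 4.2.** *Let $\mu\in(0,1/2]$ and $\tau=\min\{\mu,\sqrt{\mu\ln(K+1)/(2N)}\}$. Under $P_0$, let $K$ independent coins have bias $\mu$. Under $P_z$, change the bias of coin $z$ to $\mu\pm\tau$, using the same sign for every $z$. Suppose a parameter equals $\theta_0$ under $P_0$ and $\theta_1$ under every $P_z$. Then any estimator based on $N$ draws errs by at least $|\theta_1-\theta_0|/2$ with probability at least $1/4$ under one of these distributions.*

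*Proof.* The likelihood ratios of the $P_z^N$ are independent under $P_0^N$ and have mean one. The $\chi^2$-divergence of their uniform mixture from $P_0^N$ is therefore

$$\frac1K\left[\left(1+\frac{\tau^2}{\mu(1-\mu)}\right)^N-1\right]\le\frac{e^{2N\tau^2/\mu}-1}K\le1.$$

So the total variation distance is at most $1/2$, and the two error probabilities of any test sum to at least $1/2$. Apply this to the test that selects whichever of $\theta_0,\theta_1$ is closer to the estimate. ∎

*Proof of Theorem 4.1.* We give two constructions. In both, agent 2 receives and pays nothing, and her type encodes finitely many coins $\omega_z\in\{0,1\}$ with biases $\mu_z$. Agent 1's type distribution is fixed, so only the coins carry information.

**The factor $\ln L$.** Let $Z$ be the set of points of $[0,1]^M$ whose coordinates are multiples of $1/L$. Then $|Z|\ge L^M$. Give agent 1 the allocation $x=0$ and the subsidy

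$$\pi(b,\omega)=\sum_{z\in Z}\omega_z\left(\tfrac12-L\|b-z\|\right)_+ .$$

The summands are positive on disjoint sets, so $\pi$ is $L$-Lipschitz. It vanishes at $(1/(2L),0,\dots,0)$. Hence $\gamma=R=\max_z\mu_z/2$. Lemma 4.2, with $\mu=r/2$ and the plus sign, gives error $\Omega\big(\min\{r,\sqrt{rM\ln(L)/N}\}\big)$. All the distributions involved have $R\le r$.

**The factor $\ln(1/r)$.** Assume $r\le10^{-4}$. Put $\beta=r/2$ and $m=M-1$. Write $b=(y,h)$ with $y\in[0,1]^m$, and define

$$q(y)=\frac{\|y\|_2^2}{2m},\qquad\lambda(b)=h+q(y)-\frac23 .$$

For $z\in[0,1]^m$, the lottery $x_z=(z/(2m),1/2)$ has list price $c_z=q(z)/2+1/3$. Its surplus for type $b$ is

$$b\cdot x_z-c_z=\tfrac12\big(\lambda(b)-q(y-z)\big).\tag{7}$$

Let $Z\subseteq[0,1]^m$ be a maximal set with $q(z-z')\ge4\beta$ for all distinct $z,z'\in Z$. The Euclidean balls of radius $\sqrt{8\beta m}$ around its points cover the cube. A Euclidean ball of radius $\varrho$ has volume at most $(18\varrho^2/m)^{m/2}$. Therefore $|Z|\ge(72r)^{-m/2}\ge r^{-M/8}$.

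*The mechanism.* Agent 1's menu contains the null option and every $x_z$, $z\in[0,1]^m$, at its list price. For each $z\in Z$ with $\omega_z=0$, it also contains $x_z$ at the discounted price $c_z-\beta$. The mechanism selects an option of largest reported surplus, so it is weakly monotone.

For $z\in Z$, let $b_z=(z,\,2/3-q(z)-\beta)$, and let $B_z$ be the open ball of radius $\beta/2$ around it. By (7), the discounted $x_z$ has surplus $\beta/2$ at $b_z$, while every other possible non-null option has surplus at most $-\beta/2$. Surpluses are $1$-Lipschitz, so these signs persist throughout $B_z$. It follows that the balls are disjoint and that $\lambda<0$ on them. Moreover, a report in $B_z$ receives the discounted $x_z$ if $\omega_z=0$, and nothing otherwise.

The mechanism also pays a subsidy $S$ and charges a fee $F$:

$$S(b)=\sum_{z\in Z}\big(\beta/2-\|b-b_z\|\big)_+,\qquad F(b)=4\beta\min\{\lambda(b)_+,1/4\}.$$

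Utilities lie in $[-1,1]$. The truthful utility is the largest surplus plus $S-F$. Since $\lambda$ is $2$-Lipschitz, the truthful utility has Lipschitz constant at most $2+8\beta\le3$.

*The value of $\gamma$.* The gain $g_{t,b}$ equals $S(b)-S(t)+F(t)-F(b)$, minus the surplus that type $t$ forgoes by taking the option selected for $b$. The forgone surplus is nonnegative. Hence $R\le3\beta/2\le r$, and a report outside all the balls gains at most $\beta$.

Suppose that every $\mu_z\le2\beta$, and let $b\in B_z$. When $\omega_z=1$, the forgone surplus is at least $\lambda(t)_+/2$, by (7). Thus

$$Pg_{t,b}\le\frac\beta2+F(t)-\frac{\mu_z\lambda(t)_+}2\le\frac{3\beta}2-\frac{\mu_z}8,$$

because the middle expression is largest at $\lambda(t)=1/4$.

Equality holds for $b=b_z$ and $t=(z,\,11/12-q(z))$. For this pair, $\lambda(t)=1/4$ and $S(t)=F(b)=0$. If $\omega_z=0$, the discounted $x_z$ is optimal for $t$, so she forgoes nothing. If $\omega_z=1$, she forgoes exactly $1/8$, since the other discounted options offer her at most $1/8-\beta$. As $3\beta/2-\mu_z/8\ge\beta$, we conclude that

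$$\gamma=\frac{3\beta}2-\frac18\min_{z\in Z}\mu_z .$$

Lemma 4.2, with $\mu=2\beta$ and the minus sign, gives error $\Omega\big(\min\{r,\sqrt{rM\ln(1/r)/N}\}\big)$.

**Combining the constructions.** Use the second construction if $r\le10^{-4}$ and $1/r>L$. In that case $\ln(L/r)\le2\ln(1/r)$. Otherwise $\ln(L/r)\le10\ln L$, and we use the first. ∎

### 4.2 The role of the assumptions

**Proposition 4.3.** *Let $M=1$, $N\ge1$, and $\rho\in(0,1]$. There are two quasi-linear two-agent mechanisms, one with $x\equiv0$ and one with $\pi\equiv0$, each with the following property. Every estimator errs by at least $\rho/8$ with probability at least $1/4$, under some distribution for which $u(\cdot,\cdot,\omega)\equiv0$ with probability at least $1-\rho$.*

*Proof.* Agent 2 again encodes coins. Index them by a finite set $Z\subset[0,1/2]$ with $\ln(|Z|+1)\ge N$. Reports outside $Z$ receive and pay nothing. In the first mechanism, report $z\in Z$ receives the subsidy $\omega_z/2$. In the second, it receives $x=\omega_z/(2(1-z))$ and pays $zx$. In both, $\gamma=\max_z\mu_z/2$.

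Use the distributions of Lemma 4.2 with $\mu=\tau=1/2$ and the plus sign, but replace each draw by the zero vector with probability $1-\rho$. An estimator could simulate this replacement itself, so the lemma still applies. The two values of $\gamma$ are $\rho/4$ and $\rho/2$. ∎

Taking $\rho=1$ shows that neither condition of Definition 2.1 suffices alone. Now take $\rho=k/(2N)$ with $1\le k\le N$. By Markov's inequality, the samples induce $(w,k)$-dispersion for every $w$ with probability at least $1/2$. So the term $k/N$ in Theorem 3.5 is necessary.

Finally, Theorem 3.1 cannot be obtained by proving dispersion or uniform convergence for regular mechanisms.

**Example 4.4.** Let $M=2$, and use the lotteries and list prices of (7) with $m=1$. Agent 2's type is uniform on $[0,1]^2$, and $\omega_j$ is the $j$-th binary digit of its first coordinate. The available lotteries are $x_0$ and each $x_{1/j}$ with $\omega_j=1$, which form a compact set. Agent 1 receives an available lottery maximizing $b\cdot x_z-c_z$ if this maximum is nonnegative, and nothing otherwise. She pays her bid $b\cdot x$. The mechanism is $0$-regular, so Theorem 3.1 gives error $O(N^{-1/2})$ at constant confidence when $w\le1/N$.

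Now let $t=(1,1)$ and $b_z=(z,\,2/3-z^2/2)$. By (7), report $b_z$ wins exactly when $x_z$ is available. Therefore

$$g_{t,b_{1/j}}(\omega)=u(t,b_{1/j},\omega)=a_j\omega_j$$

for constants $a_j\ge1/6$. These functions have infinite pseudo-dimension. For every $N$, almost surely some digit equals $1$ in all the samples, so $\sup_{t,b}(\hat Pg_{t,b}-Pg_{t,b})\ge1/12$.

Moreover, almost every sample has infinitely many zero digits, while $u(t,b_0,\omega)=1/6$. All $N$ sampled utility functions are therefore discontinuous at $b_0$. Dispersion fails for every $w>0$ and $k<N$.

## 5 Conclusion

For a fixed regular mechanism, the approximation factor $\gamma$ can be estimated without any assumption on densities or pseudo-dimension. A fine grid attains the minimax rate in the parameter range of Theorem 4.1, including the faster rates available near ex-post incentive compatibility. The grid still has size exponential in $M$, and it would be useful to identify regular mechanisms for which the estimate can be computed efficiently. The optimal rate when the mechanism is itself selected using the same samples is also left open here.
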